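\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{corollary}[lemma]{Corollary}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\tr{\mathrm{tr}\,}
\def\Pf{\mathrm{Pf}\,}
\def\sgn{\mathrm{sgn}}

\begin{document}
\title{Pfaffian and product formulas for the ordered eigenvalues of quaternion Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W\sim\Q W_m(n,\Sigma)$ be a central quaternion Wishart matrix with real $n>m-1$, and let $\Sigma,\Delta$ be positive definite. We express the generating polynomial of the number of negative eigenvalues of $W-\Delta$ through one Pfaffian of order $m$ or $m+1$, built from incomplete gamma functions. Repeated eigenvalues of $\Sigma^{-1}\Delta$ are handled by a limit. This gives the distribution of every ordered eigenvalue of $W$. We also prove that the polynomial has only real zeros, which depend monotonically on $\Sigma$ and $\Delta$. The second result holds for the $\beta$-Wishart ensemble with $n>m-1$, arbitrary covariance and any $\beta>0$.
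\end{abstract}

\section{INTRODUCTION}

The extreme eigenvalues of a real Wishart matrix with general covariance are classically described by zonal polynomials \cite{Mu}. Li and Xue \cite[Theorem 5.1]{LX} obtained the quaternion counterpart. For $W\sim\Q W_m(n,\Sigma)$ with integer $n\geqslant m$, they wrote $\PP(W<\Delta)$ as an infinite series ${_1F_1}$ of matrix argument, and $\PP(W>\Delta)$ as an exponential times a sum of $\binom{2n-m+1}{m}$ zonal polynomials. Such series have since been found for the $\beta$-Wishart ensemble \cite{DEKV,EK} and for singular matrices \cite{SH}. Wirtz, Kieburg and Guhr \cite{WKG} gave an $n$-fold integral for the distribution of the largest eigenvalue. Wang \cite{Wa} found a Pfaffian structure in the quaternion case when $\Sigma$ is a rank one perturbation of the identity.

The two probabilities of Li and Xue are the top and bottom coefficients of the polynomial $\EE z^N$, where $N$ is the number of negative eigenvalues of $W-\Delta$. The zeros of such polynomials are real for determinantal processes with Hermitian kernel, and the question for other values of $\beta$ is discussed in \cite{FL,FK}. For $\beta$-ensembles with a product weight, which here means scalar covariance, representations of the count by independent Bernoulli variables appear in \cite{Ind}. For general $\Sigma$ the eigenvalue density contains a spherical integral and is not of that form.

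The present paper determines the whole polynomial for real $n>m-1$ and all positive definite $\Sigma,\Delta$. Theorem \ref{thA} writes it as a Pfaffian of order at most $m+1$, with no zonal polynomials. In particular, both series of \cite{LX} are summed in closed form. Theorem \ref{thB} shows that
$$
\EE z^N=\prod_{k=1}^m(1-p_k+p_kz),\qquad 0<p_k<1.
$$
The $p_k$ are monotone in $\Sigma$ and $\Delta$ and interlace under changes of rank one. We prove this second theorem for every $\beta>0$. Its main tool is a comparison principle for Muirhead's system of differential equations. Singular and noncentral matrices are not treated.

Known results are collected in \S 2. In \S 3 we study the counting polynomial for general $\beta$, and in \S 4 we prove a Pfaffian identity for the quaternion function ${_1F_1}$. The distribution theorems are in \S 5.

\section{PRELIMINARY}

For $x\in\R^m$ put $\tr x=\sum x_i$, $\det x=\prod x_i$ and $V(x)=\prod_{i<j}(x_j-x_i)$. We write $x\leqslant x'$ if $x_i\leqslant x_i'$ for all $i$, and $x\prec x'$ if
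$$
x_1\leqslant x_1'\leqslant x_2\leqslant\cdots\leqslant x_m\leqslant x_m'.
$$
Let $\theta=\beta/2$. The Dunkl operators are
$$
T_i=\partial_i+\theta\sum_{j\ne i}\frac{1-s_{ij}}{x_i-x_j},
$$
where $s_{ij}$ exchanges $x_i$ and $x_j$. The Dunkl kernel $E_\theta(x,\lambda)$ is the solution of $T_iE_\theta=\lambda_iE_\theta$ with $E_\theta(0,\lambda)=1$. Its symmetrization
$$
B_\theta(x,\lambda)=\frac1{m!}\sum_{\sigma\in S_m}E_\theta(x,\sigma\lambda)
$$
is, for $\theta>0$, the function ${_0F_0}^m(x,\lambda)$ with Jack parameter $1/\theta$ \cite{BF}. For $\theta=2$ it is the function used in \cite{LX}.

We quote two lemmas. In the first, (1) and (2) are in \cite{Ro}, (3) is the shift principle \cite{Op}, \cite[Proposition 1.4]{Du}, and (4) is the recursion of Guhr and Kohler \cite{GK}, \cite[(3.18)]{Fo}.

\begin{lemma}\label{dunkl}
Let $\theta\geqslant0$.
\begin{enumerate}
\item[$(1)$] $E_\theta$ is entire, $E_\theta(x,\lambda)=E_\theta(\lambda,x)=E_\theta(\sigma x,\sigma\lambda)$, and $E_\theta(tx,\lambda)=E_\theta(x,t\lambda)$.
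\item[$(2)$] For real $\lambda$ there is a probability measure $\rho_\lambda$ on the convex hull of $S_m\lambda$ such that $E_\theta(x,\lambda)=\int e^{\langle x,\xi\rangle}\rho_\lambda(d\xi)$.
\item[$(3)$] $\sum_\sigma\sgn(\sigma)E_\theta(x,\sigma\lambda)=c_\theta V(x)V(\lambda)B_{\theta+1}(x,\lambda)$ with a constant $c_\theta\ne0$.
\item[$(4)$] If $\theta>0$ and $\lambda_1<\cdots<\lambda_m$, then $B_\theta(x,\lambda)$ equals
$$
\frac{\Gamma(m\theta)}{\Gamma(\theta)^mV(\lambda)^{2\theta-1}}\int e^{x_m(\tr\lambda-\tr\mu)}B_\theta(\hat x,\mu)V(\mu)\prod_{i,j}|\lambda_i-\mu_j|^{\theta-1}d\mu,
$$
where $\hat x=(x_1,\ldots,x_{m-1})$ and the integral is over $\lambda_j<\mu_j<\lambda_{j+1}$, $1\leqslant j<m$.
\end{enumerate}
\end{lemma}

The second lemma is the Dixon--Anderson density and its variant due to Forrester and Rains \cite{FR}; see also \cite[Chapter 4]{Fb}.

\begin{lemma}\label{DA}
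Let $\mu_0<\cdots<\mu_r$, and let $\gamma_0,\ldots,\gamma_r$ be independent gamma variables with scale $1$ and shapes $s_i>0$. The equation $y=\sum_i\gamma_i/(t-\mu_i)$ has one root between each two consecutive poles, and for $y>0$ one more root above $\mu_r$. On this region the increasing vector $\lambda$ of roots has density
$$
\frac{\kappa}{\prod_i\Gamma(s_i)}\,\frac{V(\lambda)\prod_{i,k}|\lambda_k-\mu_i|^{s_i-1}}{\prod_{i<j}(\mu_j-\mu_i)^{s_i+s_j-1}},
$$
where $\kappa=y^{\sum s_i}e^{-y(\tr\lambda-\tr\mu)}$ for $y>0$ and $\kappa=\Gamma(\sum s_i)$ for $y=0$.
\end{lemma}

From now on $\theta>0$. For $a>(m-1)\theta$ and $x\in(0,\infty)^m$, the $\beta$-Wishart density is
\begin{equation}\label{dens}
f_a(x,\lambda)=C_{m,a}(\det x)^a(\det\lambda)^{a-(m-1)\theta-1}V(\lambda)^{2\theta}B_\theta(-x,\lambda)
\end{equation}
on $0<\lambda_1<\cdots<\lambda_m$. The ensemble with $n$ degrees of freedom and covariance eigenvalues $\sigma_i$ has $a=\theta n$ and $x_i=\theta/\sigma_i$. The next construction comes from \cite[\S3.4]{Fo} and \cite{DEKV}. It also shows that $C_{m,a}$ does not depend on $x$.

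\begin{lemma}\label{chain}
Let $\gamma_{ji}$, $0\leqslant i<j\leqslant m$, be independent gamma variables, of shape $a-(j-1)\theta$ for $i=0$ and $\theta$ otherwise. For $j=1,\ldots,m$ let $\lambda^{(j)}$ be the increasing vector of the $j$ roots of
\begin{equation}\label{sec}
x_j=\frac{\gamma_{j0}}t+\sum_{i=1}^{j-1}\frac{\gamma_{ji}}{t-\lambda_i^{(j-1)}}.
\end{equation}
Then $\lambda^{(m)}$ has density $f_a(x,\cdot)$.
\end{lemma}
\begin{proof}
The case $m=1$ is clear. For the induction step, multiply the density $f_a(\hat x,\mu)$ of $\mu=\lambda^{(m-1)}$ by the conditional density in Lemma \ref{DA}, with $\mu_0=0$. The powers of $\det\mu$ cancel, and the remaining integral over $\mu$ is the one in Lemma \ref{dunkl}(4), with $-x$ in place of $x$.
\end{proof}

For real $n>m-1$, the law $\Q W_m(n,\Sigma)$ has density
$$
\frac{2^{2mn}}{\Q\Gamma_m(2n)|\Sigma|^{2n}}\exp(-2\,\mathrm{Re}\,\tr\Sigma^{-1}W)\,|W|^{2n-2m+1}
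$$
on positive definite quaternion matrices. Here $|W|$ is the product of the eigenvalues, and $\Q\Gamma_m(a)=\pi^{m(m-1)}\prod_{j=0}^{m-1}\Gamma(a-2j)$. Let $\Delta>0$. By \cite[\S5]{LX}, the eigenvalues of $\Delta^{-1/2}W\Delta^{-1/2}$ have density (\ref{dens}) with
\begin{equation}\label{dict}
\theta=2,\qquad a=2n,\qquad x=\text{the eigenvalues of }2\Delta^{1/2}\Sigma^{-1}\Delta^{1/2}.
\end{equation}
The number of them below $1$ is the number of negative eigenvalues of $W-\Delta$.

\section{COUNTING POLYNOMIAL FOR THE $\beta$-WISHART ENSEMBLE}

\begin{definition}
Let $\lambda$ have density $f_a(x,\cdot)$ and let $N=\#\{i:\lambda_i<1\}$. The counting polynomial is $G_a(z;x)=\EE z^N$.
\end{definition}

It is symmetric in $x$. We write $G_a(x)$ when $z$ is fixed, and set $G_a=1$ when $x$ is empty. We first show that all its coefficients satisfy, up to the factor $(\det x)^a$, the system found for ${_1F_1}$ by Muirhead \cite[\S7.5]{Mu} and Kaneko \cite{Ka}.

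\begin{lemma}\label{pde}
$G=G_a$ is real analytic on $(0,\infty)^m$, and for every $i$
\begin{equation}\label{eqG}
x_i\partial_i^2G+(x_i+1-a)\partial_iG+\theta\sum_{j\ne i}\frac{x_i\partial_iG-x_j\partial_jG}{x_i-x_j}=0.
\end{equation}
\end{lemma}
\begin{proof}
Put $b=a-(m-1)\theta-1>-1$, $g=(\det\lambda)^bz^N$, $w=|V(\lambda)|^{2\theta}$ and $E=E_\theta(-x,\lambda)$. Then $G$ is a constant multiple of $(\det x)^aF$, where
$$
F(x)=\int_{(0,\infty)^m}Egw\,d\lambda.
$$
By Lemma \ref{dunkl}(2), $|E|\leqslant\exp(-\min_i\mathrm{Re}\,x_i\cdot\tr\lambda)$. This gives analyticity and allows differentiation under the integral. For real $x$, the $\lambda$-derivatives of $E$ obey the same bound up to a constant, by Lemma \ref{dunkl}(1),(2).

The function $H=\lambda_i(1-\lambda_i)g$ is locally absolutely continuous in $\lambda_i$ and vanishes at $\lambda_i=0$. Also, $HEw/(\lambda_i-\lambda_j)$ is integrable. Hence $\int\partial_{\lambda_i}(HEw)\,d\lambda=0$. Since $(E\,s_{ij}H+H\,s_{ij}E)/(\lambda_i-\lambda_j)$ is odd under $s_{ij}$, this identity reads
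$$
\int E\,(T_i^\lambda H)\,w\,d\lambda=-\int H\,(T_i^\lambda E)\,w\,d\lambda=x_i\int HEw\,d\lambda.
$$
A direct computation gives $T_i^\lambda H=\big(a-(a+1)\lambda_i-\theta\sum_{j\ne i}\lambda_j\big)g$. Use $\lambda_jE=-T_j^xE$ and $T_jF=\partial_jF$ to obtain
$$
x_iT_i\partial_iF+(x_i+a+1)\partial_iF+\theta\sum_{j\ne i}\partial_jF+aF=0.
$$
Since $s_{ij}\partial_iF=\partial_jF$, the substitution of $(\det x)^{-a}G$ for $F$ gives (\ref{eqG}).
\end{proof}

\begin{lemma}\label{faces}
$G_a$ extends continuously to the compact cube $[0,\infty]^m$, and
$$
G_a(z;0^p,y,\infty^q)=z^qG_{a-p\theta}(z;y),\qquad y\in(0,\infty)^{m-p-q}.
$$
\end{lemma}
\begin{proof}
Fix the variables $\gamma_{ji}$ of Lemma \ref{chain}, and let $x\to(0^p,y,\infty^q)$ from the interior.

For $j\leqslant p$, all entries of $\lambda^{(j)}$ tend to infinity. Indeed, by induction the right side of (\ref{sec}) is at least $\gamma_{j0}/T-o(1)$ on any interval $(0,T]$, while $x_j\to0$.

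For $p<j\leqslant m-q$, the $p$ largest roots tend to infinity by interlacing. The terms of (\ref{sec}) with the $p$ largest poles tend to zero locally uniformly. So the other roots converge to the simple roots of the equation without these terms. That equation is step $j-p$ of the construction with parameters $a-p\theta$ and $y$.

For $j>m-q$, put $\lambda_0^{(j-1)}=0$. The differences $\lambda_k^{(j)}-\lambda_{k-1}^{(j-1)}$ are positive and have sum $\sum_i\gamma_{ji}/x_j\to0$. In the limit, such a step only adjoins a zero.

Thus $\lambda^{(m)}\to(0^q,\nu,\infty^p)$, where $\nu$ has density $f_{a-p\theta}(y,\cdot)$. Almost surely no $\nu_i$ equals $1$, so $G_a(x)$ has the stated limit. By symmetry a limit from the interior exists at every point of the cube, and therefore the extension is continuous.
\end{proof}

\begin{lemma}\label{avg}
Let $r\geqslant1$ and $a>r\theta$. For almost every increasing $y\in(0,\infty)^r$ there is a positive measure $\rho$ on $\{y':y\prec y'\}$ such that $G_{a-\theta}(z;y)=\int G_a(z;y')\rho(dy')$ for all $z$.
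\end{lemma}
\begin{proof}
Take $m=r+1$ and $x=(y,\varepsilon)$, and let $\varepsilon\to0$. By the symmetry of (\ref{dens}) in $x$ and the preceding proof, the $r$ smallest entries of $\lambda^{(m)}$ converge in law to $f_{a-\theta}(y,\cdot)$. They also converge to the roots of (\ref{sec}) with $j=m$ and $x_m=0$, where $\lambda^{(r)}$ has density $f_a(y,\cdot)$. Compare the two descriptions using Lemma \ref{DA}. For almost every pair $(y,\nu)$ we get
$$
(\det y)^{-\theta}B_\theta(-y,\nu)=\int_{\nu\prec\mu}B_\theta(-y,\mu)\,k(\nu,\mu)\,d\mu,
$$
where $k(\nu,\mu)$ is a positive constant times $V(\nu)^{1-2\theta}V(\mu)\prod_{i,j}|\mu_i-\nu_j|^{\theta-1}$. Since $B_\theta(-y,\nu)=B_\theta(-\nu,y)$, renaming the variables gives
$$
(\det\lambda)^{-\theta}B_\theta(-y,\lambda)=\int_{y\prec y'}B_\theta(-y',\lambda)\,k(y,y')\,dy'.
$$
Multiply by $(\det\lambda)^{a-(r-1)\theta-1}V(\lambda)^{2\theta}$ and integrate over each set $\{N=j\}$. The assertion follows, with $\rho(dy')$ proportional to $(\det y')^{-a}k(y,y')\,dy'$.
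\end{proof}

We come to the comparison principle. Its proof uses doubling of variables, a device familiar from viscosity solutions \cite{CIL}. A coordinate of a point of $[0,\infty]^m$ is called \emph{free} if it lies in $(0,\infty)$.

\begin{lemma}\label{comp}
Let $\omega$ be a real, continuous, symmetric function on $[0,\infty]^m$. Suppose that on each open face, the interior included, $\omega$ is smooth and $L_i\omega=0$ for every free index $i$, where
$$
L_i=x_i\partial_i^2+b_i(x)\partial_i+\theta\sum_{j\ne i,\ j\ \mathrm{free}}\frac{x_i\partial_i-x_j\partial_j}{x_i-x_j}
$$
and $b_i$ is real and continuous on that face. If $\omega(0^{m-q},\infty^q)$ is nondecreasing in $q$, then $x\leqslant x'$ implies $\omega(x)\leqslant\omega(x')$.
\end{lemma}
\begin{proof}
For a smooth symmetric function $u$, the $j$th quotient in $L_iu$ extends continuously to $x_j=x_i$, with value
\begin{equation}\label{diag}
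\partial_iu+\tfrac12x_i(\partial_i-\partial_j)^2u.
\end{equation}
Sorting two vectors preserves the relation $x\leqslant x'$. So it suffices to consider the compact set of pairs of nondecreasing vectors with $x\leqslant x'$. Suppose that $\omega(x)-\omega(x')$ has a positive maximum there. Choose a maximizing pair with as few free coordinates as possible. Let $p,q$ be the numbers of zeros and infinities in $x$, and $p',q'$ those in $x'$. Then $p'\leqslant p$ and $q'\geqslant q$.

Let $\mathcal D$ be the set of pairs with these four numbers. A limit point of $\mathcal D$ outside $\mathcal D$ has fewer free coordinates, so the maximizers in $\mathcal D$ form a compact set. Let $U$ be a compact neighbourhood of this set in $\mathcal D$. Put $\psi=\sum_{j\ \mathrm{free}}e^{Kx_j}$. The quotients in $L_i\psi$ are positive. Hence, for large $K$, we have $L_i\psi>0$ on both projections of $U$ for all free $i$.

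Put $u=\omega+\varepsilon\psi$ and $v=\omega-\varepsilon\psi$. For small $\varepsilon>0$, the maximum of $u(x)-v(x')$ over $U$ is attained in the relative interior of $U$, at a pair with $\omega(x)>\omega(x')$. From now on $(x,x')$ denotes this pair. Derivatives of $u$ are taken at $x$, and those of $v$ at $x'$. By symmetry, it is a local maximum under all changes of the free coordinates that keep $x\leqslant x'$, whether or not they keep the vectors sorted. We can always lower a free $x_j$ or raise a free $x_j'$, so
\begin{equation}\label{pos}
\partial_ju\geqslant0,\qquad\partial_jv\geqslant0.
\end{equation}

Suppose that $x_i$ is free and $x_i<x_i'$. Then $\partial_iu=0$ and $\partial_i^2u\leqslant0$. If $x_j=x_i$, we can raise $x_i$ and lower $x_j$ by the same amount. The first derivative in that direction vanishes by symmetry, so (\ref{diag}) is nonpositive. Hence $L_iu>0$ gives
\begin{equation}\label{I}
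\sum_{j\ \mathrm{free},\ x_j\ne x_i}\frac{x_j\,\partial_ju}{x_j-x_i}>0.
\end{equation}
In the same way, if $x_i'$ is free and $x_i<x_i'$, then $L_iv<0$ gives
\begin{equation}\label{II}
\sum_{j\ \mathrm{free},\ x_j'\ne x_i'}\frac{x_j'\,\partial_jv}{x_j'-x_i'}<0.
\end{equation}
Each of the following four cases is impossible.

\emph{Case 1: $q'>q$ and $x$ has a free coordinate.} Take $i=m-q$. Then $x_i$ is the largest free coordinate of $x$ and $x_i'=\infty$. So (\ref{I}) contradicts (\ref{pos}).

\emph{Case 2: $p'<p$ and $x'$ has a free coordinate.} Take $i=p'+1$. Then $x_i'$ is the smallest free coordinate of $x'$ and $x_i=0$. So (\ref{II}) contradicts (\ref{pos}).

\emph{Case 3: $p'=p$ and $q'=q$.} Since $x\ne x'$, there is a free $i$ with $x_i<x_i'$. Let $j$ be free. If $x_j<x_j'$, then $\partial_ju=\partial_jv=0$. If $x_j=x_j'$, moving both coordinates together shows that $\partial_ju$ and $\partial_jv$ have a common value $d_j\geqslant0$. If $d_j>0$, symmetry forces $x_j\ne x_i$ and $x_j\ne x_i'$. As both vectors are sorted, $x_j$ then lies outside $[x_i,x_i']$, and
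$$
\frac1{x_j-x_i}<\frac1{x_j-x_i'}.
$$
So the sum in (\ref{I}) is at most the sum in (\ref{II}), a contradiction.

\emph{Case 4: none of the above.} If $q'>q$, then $x$ is a vertex, so $p=m-q>m-q'\geqslant p'$, and $x'$ is a vertex too. If $p'<p$, the same conclusion follows symmetrically. The hypothesis on vertices now gives $\omega(x)\leqslant\omega(x')$, a contradiction.
\end{proof}

\begin{theorem}\label{arg}
Let $a>(m-1)\theta$, and let $z\ne0$ have argument $\varphi\in(0,\pi)$. Then $G_a(z;\cdot)$ has no zero on $[0,\infty]^m$. Its continuous argument $\omega$, normalized by $\omega(0)=0$, is nondecreasing in each coordinate and satisfies
\begin{equation}\label{sector}
0\leqslant\omega(x')-\omega(x)\leqslant\varphi\qquad\text{whenever }x\prec x'.
\end{equation}
\end{theorem}
\begin{proof}
We use induction on $m$. For $m=1$ we have $G_a=1-p(x)+p(x)z$, where $p$ is a gamma distribution function, and the assertion is clear.

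Let $m\geqslant2$. Let $\Omega$ be the set of $z$ in the open upper half plane for which $G_a(z;\cdot)$ has no zero on the cube. It is open by compactness, and nonempty because $G_a(1;\cdot)=1$. Put
$$
S_z=\{re^{\mathrm{i}t}:r\geqslant0,\ 0\leqslant t\leqslant\varphi\},
$$
which is a closed convex cone.

\emph{Step 1: the assertions hold for $z\in\Omega$.} Divide (\ref{eqG}) by $G_a$ and take imaginary parts. This gives $L_i\omega=0$ with
$$
b_i=x_i+1-a+2x_i\partial_i\log|G_a|.
$$
By Lemma \ref{faces}, the same holds on each face, with $a-p\theta$ in place of $a$. Along an edge, $\omega$ increases by $\varphi$, by the case $m=1$. Thus $\omega(0^{m-q},\infty^q)=q\varphi$, and $\omega$ is nondecreasing by Lemma \ref{comp}.

For $y\prec y'$ of length $m-1$, the induction hypothesis gives $G_a(y')/G_a(y)\in S_z$. By Lemma \ref{avg}, $G_{a-\theta}(y)/G_a(y)\in S_z$ for almost every $y$. By continuity this holds on all of $[0,\infty]^{m-1}$. Therefore
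$$
\frac{G_a(y,\infty)}{G_a(0,y)}=\frac{z\,G_a(y)}{G_{a-\theta}(y)}\in S_z\setminus\{0\}.
$$
So the continuous function $\omega(y,\infty)-\omega(0,y)$ takes values in $[0,\varphi]+2\pi\mathbb Z$. It equals $\varphi$ at $y=0$, whence
\begin{equation}\label{line}
\omega(y,\infty)-\omega(0,y)\leqslant\varphi.
\end{equation}
If $x\prec x'$ and $y=(x_2,\ldots,x_m)$, then $(0,y)\leqslant x\leqslant x'\leqslant(y,\infty)$. This proves (\ref{sector}).

\emph{Step 2: $\Omega$ is closed in the upper half plane.} Let $e_i$ be the coordinate vectors. Monotonicity and (\ref{line}) show that, for $z\in\Omega$,
\begin{equation}\label{cone}
G_a(x+te_i)\,\overline{G_a(x)}\in S_z\qquad(t\geqslant0).
\end{equation}
This remains true at a limit point $z$ of $\Omega$ in the upper half plane. Suppose that $G_a(z;x^0)=0$ for such a $z$. By Lemma \ref{faces} and induction, $x^0$ is an interior point. The function $G_a$ is analytic and not identically zero. Let $h(\xi)$ be the first nonzero homogeneous term of the Taylor series of $G_a(x^0+\xi)$, and let $d\geqslant1$ be its degree.

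Rescaling (\ref{cone}) gives $h(\xi+te_i)\overline{h(\xi)}\in S_z$ for $t\geqslant0$. Replace $\xi$ by $-\xi-te_i$ and use homogeneity: the conjugate of this number also lies in $S_z$. Since $\varphi<\pi$, the number is real and nonnegative. Two generic points of $\R^m$ can be joined by changing one coordinate at a time, with $h\ne0$ at each of the finitely many points visited. So $h$ has constant argument where it is nonzero. After multiplying by a constant we may assume $h\geqslant0$.

Write $i\sim j$ if $i\ne j$ and $x_i^0=x_j^0$. Put $x=x^0+\varepsilon\xi$ in (\ref{eqG}), multiply by $\varepsilon^{2-d}$, and let $\varepsilon\to0$. We get
$$
\partial_i^2h+\theta\sum_{j\sim i}\frac{\partial_ih-\partial_jh}{\xi_i-\xi_j}=0.
$$
Summing over $i$ gives $\mathrm{div}(w\nabla h)=0$, where $w=\prod_{i<j,\,i\sim j}|\xi_i-\xi_j|^{2\theta}$. This weight is continuous and has locally integrable gradient. The divergence theorem on the unit ball and Euler's identity give $d\int_{|\xi|=1}hw=0$. This is impossible, since $h\geqslant0$ and $h\not\equiv0$.

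Thus $\Omega$ is the whole upper half plane, and Step 1 completes the proof.
\end{proof}

\section{PFAFFIAN FOR THE QUATERNION HYPERGEOMETRIC FUNCTION}

In this section $\theta=2$, and ${_1F_1}$ is the quaternion series of \cite[\S4]{LX}, written as a function of the eigenvalues. The next identity combines Kaneko's integral \cite{Ka} with the Borodin--Strahov formula for averages of characteristic polynomials \cite{BS}, whose short proof we include. Related structures are the Pfaffian for the orthogonal Br\'ezin--Gross--Witten integral in \cite{BCD} and the Wick rule for symplectic fermions in \cite{BGS}.

\begin{theorem}\label{pf11}
Let $m=2\ell$, $A\in\R$ and $C>2$. Then
\begin{multline*}
\Pf\big[(x_j-x_i)\,{_1F_1}(A;C;x_i,x_j)\big]_{i,j=1}^m\\
=\prod_{i=0}^{\ell-1}\frac{(A)_{2i}(C-A)_{2i}}{(C-2)_{4i}(C)_{4i}}\;V(x)\,{_1F_1}(A+m-2;C+2m-4;x).
\end{multline*}
\end{theorem}
\begin{proof}
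For $\gamma>-1$ put $w(t)=t^\gamma e^{-t/2}$, $D(t)=\prod_{i=1}^m(t-x_i)$ and
$$
I_k(x)=\frac1{k!}\int_{(0,\infty)^k}|V(t)|\prod_{j=1}^kD(t_j)w(t_j)\,dt.
$$
Let $Z_k(\gamma)$ be the same integral with $D=1$. The Laguerre limits of the integrals of Selberg and Kaneko \cite{Ka}, \cite[Chapters 4 and 13]{Fb} are
\begin{align}
Z_{2L}(\gamma)&=\prod_{j=0}^{L-1}4\,(2j)!\,g_j,\qquad g_j=\Gamma(2\gamma+2+2j),\label{sel}\\
I_k(x)&=Z_k(\gamma+m)\,{_1F_1}(-k;2\gamma+2m;x).\label{kan}
\end{align}

Let $L\geqslant1$ and $M=L+\ell$. On polynomials of degree less than $2M$ consider the skew form
$$
\langle f,g\rangle=\int_0^\infty\!\!\int_0^\infty\sgn(t-s)f(s)g(t)w(s)w(t)\,ds\,dt.
$$
If $Q$ is its matrix in a basis $(f_j)$, then $R(x,y)=-\sum_{j,k}(Q^{-1})_{jk}f_j(x)f_k(y)$ does not depend on the basis. Choose the monic basis
$$
1,t,\ldots,t^{m-1},D,tD,\ldots,t^{2L-1}D.
$$
By de Bruijn's formula, $\Pf Q=Z_{2M}(\gamma)$, and the last diagonal block of order $2L$ has Pfaffian $I_{2L}(x)$. By the Schur complement formula, the first diagonal block of order $m$ of $-Q^{-1}$ has Pfaffian $I_{2L}(x)/Z_{2M}(\gamma)$. Since $D(x_i)=0$, it follows that
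$$
\Pf[R(x_i,x_j)]=V(x)I_{2L}(x)/Z_{2M}(\gamma).
$$
The same argument with two variables and the same $M$ gives
$$
R(x,y)=(y-x)I_{2M-2}(x,y)/Z_{2M}(\gamma).
$$

Insert (\ref{kan}) in these two formulas. We obtain the identity of the theorem for $A=2-2M$ and $C=2\gamma+4$, with the constant
$$
\frac{Z_{2L}(\gamma+m)}{Z_{2M}(\gamma)}\Big(\frac{Z_{2M}(\gamma)}{Z_{2M-2}(\gamma+2)}\Big)^{\ell}
=\prod_{i=0}^{\ell-1}\frac{(2M-2)!}{(2M-2-2i)!}\,\frac{g_{M+i}}{g_M}\,\frac{g_0}{g_{2i}}\,\frac{g_1}{g_{2i+1}}.
$$
Here we used (\ref{sel}). The four factors are $(A)_{2i}$, $(C-A)_{2i}$, $1/(C-2)_{4i}$ and $1/(C)_{4i}$, as required.

Finally, each Taylor coefficient in $x$ of either side is a rational function of $(A,C)$. The two sides agree for infinitely many $A$ and all $C>2$, so they agree identically.
\end{proof}

We shall use Euler's integral, which follows from \cite[Theorem 3.8]{LX}. For $A>2(m-1)$ and $C-A>2(m-1)$,
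\begin{multline}\label{euler}
\int_{0<U<I}e^{\mathrm{Re}\,\tr XU}|U|^{A-2m+1}|I-U|^{C-A-2m+1}(dU)\\
=\frac{\Q\Gamma_m(A)\,\Q\Gamma_m(C-A)}{\Q\Gamma_m(C)}\,{_1F_1}(A;C;X).
\end{multline}

\begin{lemma}\label{two}
Let $A>2$, $C-A>2$, $g(s)=s^{A-3}(1-s)^{C-A-3}$ and
$$
J=\frac{\Gamma(A)\Gamma(A-2)\Gamma(C-A)\Gamma(C-A-2)}{\Gamma(C)\Gamma(C-2)}.
$$
For $x\ne y$, the product $(y-x)\,{_1F_1}(A;C;-x,-y)$ equals
$$
\frac1J\int_0^1\!\!\int_0^1\Big[\frac{(t-s)^2}{y-x}+\frac{2(t-s)}{(y-x)^2}\Big]e^{-xs-yt}g(s)g(t)\,ds\,dt.
$$
\end{lemma}
\begin{proof}
By (\ref{euler}) with $m=2$, the function ${_1F_1}(A;C;-x,-y)$ is the mean of $B_2((-x,-y),(s,t))$ for the weight $(t-s)^4g(s)g(t)$ on $[0,1]^2$. This weight has mass $12J$ by Selberg's integral. With $d=(y-x)(t-s)$, Lemma \ref{dunkl}(4) gives
\begin{align*}
B_2((-x,-y),(s,t))&=6e^{-xs-yt}\int_0^1u(1-u)e^{ud}\,du\\
&=\frac6{d^3}\big[(d+2)e^{-xs-yt}+(d-2)e^{-xt-ys}\big].
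\end{align*}
Exchanging $s$ and $t$ exchanges the two terms, and the formula follows.
\end{proof}

The last two lemmas allow us to pass from one coefficient of $G_a$ to all of them.

\begin{lemma}\label{shift}
There is a differential operator $\mathcal L$ in $x$, with rational coefficients and independent of $\lambda$, such that
$$
V(\lambda)^4B_2(-x,\lambda)=\mathcal L\sum_{\sigma\in S_m}e^{-\langle x,\sigma\lambda\rangle}.
$$
\end{lemma}
\begin{proof}
For any $\theta\geqslant0$, Lemma \ref{dunkl}(3) gives
$$
V(T_1,\ldots,T_m)B_\theta(x,\lambda)=\frac{c_\theta}{m!}V(x)V(\lambda)^2B_{\theta+1}(x,\lambda).
$$
On symmetric functions, $V(T_1,\ldots,T_m)$ acts as a differential operator with rational coefficients, as one sees by moving the transpositions to the right. Apply this for $\theta=0$ and then for $\theta=1$, and replace $\lambda$ by $-\lambda$.
\end{proof}

\begin{lemma}\label{transfer}
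Let $b>-1$. For $z,v\in\C$ and integers $j\geqslant0$ put
$$
\phi_j(x)=\Big(z\int_0^1+v\int_1^\infty\Big)s^{b+j}e^{-xs}\,ds.
$$
Consider a finite sum $\Psi_{z,v}(x)=\sum R_{j_1\ldots j_m}(x)\prod_i\phi_{j_i}(x_i)$, whose coefficients are rational functions independent of $z$ and $v$. If $\Psi_{1,0}\equiv0$, then $\Psi_{z,v}\equiv0$ for all $z,v$.
\end{lemma}
\begin{proof}
Integration by parts gives $x\phi_{j+1}=(b+j+1)\phi_j+(v-z)e^{-x}$. Hence
$$
\Psi_{z,v}(x)=\sum_{S\subset\{1,\ldots,m\}}R_S(x)\prod_{i\in S}\phi_0(x_i)\prod_{i\notin S}\big((v-z)e^{-x_i}\big),
$$
with rational $R_S$ independent of $z$ and $v$. For $(z,v)=(1,0)$, the function $e^x\phi_0(x)$ grows faster than any power of $x$, so it is not rational. Treating one variable at a time, we see that the $2^m$ products are linearly independent over $\C(x_1,\ldots,x_m)$. Thus every $R_S$ vanishes.
\end{proof}

\section{THE DISTRIBUTION OF THE ORDERED EIGENVALUES}

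Let $\delta=0$ for even $m$ and $\delta=1$ for odd $m$, and put $\ell=(m+\delta)/2$. For $r=0,1,2$ define
$$
h_r(x)=\Big(z\int_0^1+\int_1^\infty\Big)s^{2n-m-1+\delta+r}(1-s)^{2\ell-2}e^{-xs}\,ds.
$$
These are finite sums of incomplete gamma functions times powers of $x$. They are elementary when $2n$ is an integer. Put $K(x,x)=0$ and, for $x\ne y$,
\begin{align*}
K(x,y)={}&\frac{h_0(x)h_2(y)-2h_1(x)h_1(y)+h_2(x)h_0(y)}{y-x}\\
&+2\,\frac{h_0(x)h_1(y)-h_1(x)h_0(y)}{(y-x)^2}.
\end{align*}
Finally, let
$$
c_{m,n}=\frac{\prod_{i=0}^{\ell-1}(2i)!}{\big[(2\ell-2)!\,\Gamma(2n-m+\delta)\big]^\ell\ \prod_{i=0}^{\ell-\delta-1}\Gamma(2n-2i)}.
$$

\begin{theorem}\label{thA}
Let $W\sim\Q W_m(n,\Sigma)$ with real $n>m-1$, and let $\Sigma,\Delta$ be positive definite. Let $N$ be the number of negative eigenvalues of $W-\Delta$, and let $x_1,\ldots,x_m$ be the eigenvalues of $2\Delta^{1/2}\Sigma^{-1}\Delta^{1/2}$. If the $x_i$ are distinct, then for all $z\in\C$
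\begin{align}
\EE z^N&=c_{m,n}\frac{(\det x)^{2n}}{V(x)}\,\Pf\big[K(x_i,x_j)\big]_{i,j=1}^m&&(m\text{ even}),\label{even}\\
\EE z^N&=c_{m,n}\frac{(\det x)^{2n+1}}{V(x)}\,\Pf\begin{pmatrix}0&h_0(x_j)/x_j\\-h_0(x_i)/x_i&K(x_i,x_j)\end{pmatrix}&&(m\text{ odd}).\label{odd}
\end{align}
The matrix in (\ref{odd}) has order $m+1$. If some $x_i$ coincide, $\EE z^N$ is the limit of these expressions.
\end{theorem}
\begin{proof}
By (\ref{dict}), $\EE z^N=G_a(z;x)$ with $a=2n$. The last assertion follows from the continuity of $G_a$.

Let $m$ be even. We first compare the coefficients of $z^m$. The first formula of \cite[Theorem 5.1]{LX}, which holds for real $n$ by (\ref{euler}), is
$$
\PP(N=m)=\prod_{j=0}^{m-1}\frac{(2j)!}{\Gamma(a+2j+1)}\,(\det x)^a\,{_1F_1}(a;a+2m-1;-x).
$$
Apply Theorem \ref{pf11} at $-x$ with $A=a-m+2$ and $C=a+3$. The sign $(-1)^\ell$ appears on both sides and cancels. Since $A>2$ and $C-A=m+1>2$, Lemma \ref{two} applies, and its double integral is the coefficient $K_2(x,y)$ of $z^2$ in $K(x,y)$. So $\PP(N=m)$ equals $(\det x)^a\,\Pf[K_2(x_i,x_j)]/V(x)$ times
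$$
\prod_{j=0}^{m-1}\frac{(2j)!}{\Gamma(a+2j+1)}\ \prod_{i=0}^{\ell-1}\frac{\Gamma(a+1+4i)\,\Gamma(a+3+4i)}{(m-2)!\,\Gamma(a-m)\,\Gamma(a-m+2+2i)\,(m+2i)!}.
$$
After cancellation this constant is $c_{m,n}$.

Now give the integral over $(1,\infty)$ in $h_r$ a weight $v$, and replace the left side of (\ref{even}) by $\EE z^Nv^{m-N}$. Put $b=a-2m+1>-1$. By (\ref{dens}) and Lemma \ref{shift},
$$
(\det x)^{-a}\,\EE z^Nv^{m-N}=C_{m,a}\,\mathcal L\prod_{i=1}^m\phi_0(x_i).
$$
Since $\phi_j'=-\phi_{j+1}$, this has the form considered in Lemma \ref{transfer}. So does $\Pf[K(x_i,x_j)]/V(x)$. Indeed, each term of the expanded Pfaffian contains exactly one factor $h_r(x_i)$ for each $i$. Each $h_r$ is a linear combination of the $\phi_j$, because $a-m-1-b=m-2$ is a nonnegative integer. We have proved the identity for $(z,v)=(1,0)$, so it holds for all $(z,v)$. Taking $v=1$ gives (\ref{even}).

Let $m$ be odd. By Lemma \ref{faces}, $G_a(x)=\lim_{x_0\to0}G_{a+2}(x_0,x)$. Apply (\ref{even}) with $m+1$ and $n+1$, which leaves the functions $h_r$ unchanged. As $x_0\to0$ we have $h_r(x_0)\sim\Gamma(a+r)x_0^{-a-r}$. Therefore
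$$
x_0^{a+2}K(x_0,y)\to\Gamma(a+2)h_0(y)/y,\qquad V(x_0,x)\to(\det x)V(x).
$$
Since $\Gamma(a+2)c_{m+1,n+1}=c_{m,n}$, we obtain (\ref{odd}).
\end{proof}

\begin{remark}\rm
The coefficient of $z^m$ is $\PP(W<\Delta)$, and the value at $z=0$ is $\PP(W>\Delta)$. Thus Theorem \ref{thA} evaluates both series of \cite[Theorem 5.1]{LX}, and the second probability no longer requires $2n-2m+1$ to be an integer. For distinct $x_i$, the formula needs $6m$ one-dimensional integrals and then $O(m^3)$ arithmetic operations for each value of $z$.
\end{remark}

\begin{theorem}\label{thB}
Let $\theta>0$, $a>(m-1)\theta$ and $x\in(0,\infty)^m$. There are numbers $1>p_1(x)\geqslant\cdots\geqslant p_m(x)>0$ such that
\begin{equation}\label{prod}
G_a(z;x)=\prod_{k=1}^m\big(1-p_k(x)+p_k(x)z\big).
\end{equation}
So $N$ has the law of a sum of $m$ independent Bernoulli variables. If $x\leqslant x'$, then $p_k(x)\leqslant p_k(x')$ for all $k$. If $x\prec x'$, then also $p_{k+1}(x')\leqslant p_k(x)$ for $k<m$.

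In particular, for $W$, $\Sigma$ and $\Delta$ as in Theorem \ref{thA},
$$
\PP(W<\Delta)=\prod_{k=1}^mp_k,\qquad\PP(W>\Delta)=\prod_{k=1}^m(1-p_k).
$$
Each $p_k$ is nondecreasing in $\Delta$ and nonincreasing in $\Sigma$, and the $p_k$ interlace when $\Delta$ or $\Sigma$ is changed by a matrix of rank one.
\end{theorem}
\begin{proof}
All $m+1$ coefficients of $G_a(\cdot\,;x)$ are positive, and by Theorem \ref{arg} it has no nonreal zero. Its zeros are therefore negative. Since $G_a(1;x)=1$, this gives (\ref{prod}).

For $\mathrm{Im}\,z>0$, the argument in Theorem \ref{arg} is
$$
\omega(z;x)=\sum_k\arg\big(1-p_k(x)+p_k(x)z\big),
$$
with each term in $(0,\pi)$. Indeed, both sides are arguments of $G_a(z;x)$ that are continuous in $z$ and tend to $0$ as $z\to1$. Let $s\in(0,1)$ differ from all $p_k(x)$ and $p_k(x')$, and let $z\to1-1/s$ from above. Then $\varphi\to\pi$ and
$$
\omega(z;x)\to\pi\nu_x(s),\qquad\nu_x(s)=\#\{k:p_k(x)>s\}.
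$$
Theorem \ref{arg} gives $\nu_x(s)\leqslant\nu_{x'}(s)$ when $x\leqslant x'$, and $\nu_{x'}(s)\leqslant\nu_x(s)+1$ when $x\prec x'$. These are the stated inequalities.

The matrix assertions follow from (\ref{dict}) and the min--max principle, since $x$ is also the spectrum of $2\Sigma^{-1/2}\Delta\Sigma^{-1/2}$.
\end{proof}

\begin{corollary}
Let $\lambda_1<\cdots<\lambda_m$ follow the $\beta$-Wishart law with $\beta>0$, real $n>m-1$ and covariance eigenvalues $\sigma_i>0$. Let $t>0$, $x_i=\beta t/(2\sigma_i)$ and $1\leqslant k\leqslant m$.
\begin{enumerate}
\item[$(1)$] $\PP(\lambda_k<t)$ is the sum of the coefficients of $z^k,\ldots,z^m$ in $G_{\beta n/2}(z;x)$. For $\beta=4$ this polynomial is given by Theorem \ref{thA}.
\item[$(2)$] The laws of the extreme eigenvalues control those of all the others:
\begin{align*}
\PP(\lambda_k<t)&\leqslant\frac1{k!}\big(-\log\PP(\lambda_1>t)\big)^k,\\
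\PP(\lambda_{m+1-k}>t)&\leqslant\frac1{k!}\big(-\log\PP(\lambda_m<t)\big)^k.
\end{align*}
\item[$(3)$] Let $\mu$ and $\tau^2$ be the mean and variance of the number of eigenvalues below $t$, and let $\Phi$ be the standard normal distribution function. With an absolute constant $C_0$,
$$
\Big|\PP(\lambda_k<t)-\Phi\Big(\frac{\mu-k}\tau\Big)\Big|\leqslant\frac{C_0}\tau.
$$
\end{enumerate}
\end{corollary}
\begin{proof}
The vector $\lambda/t$ has density $f_{\beta n/2}(x,\cdot)$, and $\lambda_k<t$ means $N\geqslant k$. This proves (1).

By Theorem \ref{thB} and a union bound, $\PP(N\geqslant k)\leqslant(\sum p_j)^k/k!$. Moreover,
$$
\sum_jp_j\leqslant-\sum_j\log(1-p_j)=-\log\PP(N=0).
$$
This proves the first bound in (2). The same argument for $m-N$ proves the second.

The third absolute central moments of the Bernoulli variables sum to at most $\tau^2$, so (3) follows from the Berry--Esseen theorem.
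\end{proof}

\begin{thebibliography}{99}
\bibitem{BF} T. H. Baker and P. J. Forrester, Nonsymmetric Jack polynomials and integral kernels, Duke Math. J. 95 (1998).
\bibitem{BGS} M. Bershtein, A. Grigorev and A. Shchechkin, $(1,k)$ CFT and RH problem with the $c=-2$ case, arXiv:2607.18120.
\bibitem{BCD} V. Bonzom, G. Chapuy and M. Do{\l}ega, $b$-monotone Hurwitz numbers: Virasoro constraints, BKP hierarchy, and $O(N)$-BGW integral, arXiv:2109.01499.
\bibitem{BS} A. Borodin and E. Strahov, Averages of characteristic polynomials in random matrix theory, Comm. Pure Appl. Math. 59 (2006).
\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992).
\bibitem{DEKV} A. Dubbs, A. Edelman, P. Koev and P. Venkataramana, The beta-Wishart ensemble, J. Math. Phys. 54 (2013).
\bibitem{Du} C. F. Dunkl, Intertwining operators associated to the group $S_3$, Trans. Amer. Math. Soc. 347 (1995).
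\bibitem{EK} A. Edelman and P. Koev, Eigenvalue distributions of beta-Wishart matrices, Random Matrices Theory Appl. 3 (2014).
\bibitem{Fb} P. J. Forrester, Log-Gases and Random Matrices, Princeton University Press, 2010.
\bibitem{Fo} P. J. Forrester, Probability densities and distributions for spiked and general variance Wishart $\beta$-ensembles, arXiv:1101.2261.
\bibitem{FK} P. J. Forrester and S. Kumar, Computation of marginal eigenvalue distributions in the Laguerre and Jacobi $\beta$ ensembles, arXiv:2402.16069.
\bibitem{FL} P. J. Forrester and J. L. Lebowitz, Local central limit theorem for determinantal point processes, arXiv:1311.7126.
\bibitem{FR} P. J. Forrester and E. M. Rains, Interpretations of some parameter dependent generalizations of classical matrix ensembles, Probab. Theory Related Fields 131 (2005).
\bibitem{GK} T. Guhr and H. Kohler, Recursive construction for a class of radial functions I, J. Math. Phys. 43 (2002).
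\bibitem{Ind} Independent random variables, individual eigenvalues and spacings in beta ensembles, preprint, arXiv:2612.45702.
\bibitem{Ka} J. Kaneko, Selberg integrals and hypergeometric functions associated with Jack polynomials, SIAM J. Math. Anal. 24 (1993).
\bibitem{LX} F. Li and Y. Xue, Zonal polynomials and hypergeometric functions of quaternion matrix argument, arXiv:0901.3379.
\bibitem{Mu} R. J. Muirhead, Aspects of Multivariate Statistical Theory, Wiley, 1982.
\bibitem{Op} E. M. Opdam, Dunkl operators, Bessel functions and the discriminant of a finite Coxeter group, Compositio Math. 85 (1993).
\bibitem{Ro} M. R\"osler, Dunkl operators: theory and applications, arXiv:math/0210366.
\bibitem{SH} K. Shimizu and H. Hashiguchi, Heterogeneous hypergeometric functions with two matrix arguments and the exact distribution of the largest eigenvalue of a singular beta-Wishart matrix, arXiv:1912.03903.
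\bibitem{Wa} D. Wang, The largest sample eigenvalue distribution in the rank 1 quaternionic spiked model of Wishart ensemble, Ann. Probab. 37 (2009).
\bibitem{WKG} T. Wirtz, M. Kieburg and T. Guhr, Limiting statistics of the largest and smallest eigenvalues in the correlated Wishart model, arXiv:1410.4719.
\end{thebibliography}

\end{document}
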